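# On the reduction of sparse observations of the regressor to a Gaussian panel in a functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functional linear regression when each of $n$ regressor curves is measured with error at $L\ge2$ uniformly distributed times. The slope, the covariance operator and the laws of the regressor and the errors are unknown, and the errors may be heteroscedastic. We assume a link condition with eigenvalue decay $j^{-a}$, $a>3/2$, a bound $L=O(n^b)$ with $b<(2a-3)/4$, and sufficiently strong moment conditions. For every bounded loss, the minimax risk then agrees with that of a Gaussian white noise panel, and with that of a Gaussian inverse problem with noisy operator, up to a constant factor in the sample size and a vanishing term. For fixed $L$ and the trigonometric basis, the underlying reduction is impossible if $a\le3/2$. The main tool converts a sample from an unknown law into a Gaussian observation of its mean, in dimension almost linear in $n$.

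## 1. Introduction

Longitudinal studies often relate an outcome $Y$ to a random trajectory $X\in L^2[0,1]$ of which only a few values are recorded (cf. Yao et al. [2005]). The functional linear model postulates
$$Y=\langle\beta,X\rangle+\sigma\varepsilon,\tag{1a}$$
and one observes $n$ independent copies of $Y$ together with
$$(U_\ell,V_\ell),\qquad V_\ell=X(U_\ell)+\eta_\ell,\qquad \ell=1,\dots,L,\tag{1b}$$
where the $U_\ell$ are uniform random times. We call (1a)–(1b) the *sparse model*. Motivated by it, Bereswill and Johannes [2011] develop a minimax theory for the *Gaussian panel*. There $X$ and $\varepsilon$ are independent and Gaussian, and (1b) is replaced by
$$Z_\ell=X+\varsigma\,\Xi_\ell,\qquad \ell=1,\dots,L,\tag{2}$$
with independent Gaussian white noises $\Xi_\ell$. They also notice that, for fixed $L$, their rate is that of an *indirect regression model* whose operator is the covariance operator $\Gamma$ of $X$.

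Their passage from (1b) to (2) rests on a comparison of first and second moments. The two experiments look very different: for $L=2$, one reveals two noisy values of a non-Gaussian curve, and the other reveals every coefficient of a Gaussian curve up to noise.

Optimal rates for the sparse model itself were found much later. Following Zhou et al. [2023], Yan and Yao [2026a, 2026b] establish minimax rates from sparse to dense designs. They also report related work of Cai and Li for trigonometric eigenfunctions. Their prediction rate has the form suggested by the panel. These results concern specific quadratic losses, so they leave open whether the panel gives the right answer for other losses, tests, confidence sets or adaptation.

We show that it does, up to a constant factor in the sample size, for all decision problems about $(\beta,\Gamma,\sigma)$ with bounded loss. We assume a link condition of degree $a>3/2$, moment bounds, and that $L$ grows at most like a power of $n$ below $(2a-3)/4$. One randomization, which knows neither the parameters nor the laws, turns $n$ sparse records into $cn$ records of the Gaussian panel, up to a vanishing error in total variation. Conversely, $Cn$ panel records yield $n$ sparse records from a least favorable law, whose errors may be heteroscedastic. The same holds for indirect regression with a noisy operator (cf. Efromovich and Koltchinskii [2001], Hoffmann and Reiß [2008]). Two measurements per curve suffice, and Brownian regressors are covered.

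Comparisons of this kind belong to Le Cam's theory (cf. Brown and Low [1996], Nussbaum [1996], Reiß [2008]). The closest result is that of Meister [2011], who proves asymptotic equivalence, with no loss in sample size, when $X$ is completely observed and its law is known. Total variation reductions between specified families also appear in average-case complexity (cf. Brennan et al. [2018], Bresler and Harbuzova [2025]).

In our setting the laws are unknown, and a normal approximation of empirical moments is not enough. Their covariance depends on unknown fourth moments. Moreover, we need $m\times m$ moment matrices with $m^2$ almost of order $n$, whereas even a Wishart matrix is far from Gaussian once $m^3\gg n$ (Bubeck et al. [2016]). We use the data instead to drive a Markov process which preserves the desired Gaussian law and rapidly forgets its starting point.

Section 2 sets up the three models. Section 3 states the results and applies them to testing. Section 4 contains the proofs.

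## 2. Background to the methodology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\preceq$ for the order of symmetric operators. Let $\{\psi_j\}_{j\ge1}$ be an orthonormal basis of continuous functions with $|\psi_j|\le\sqrt2$. Given $a>1$, define
$$\Lambda\psi_j:=j^{-a}\psi_j,\qquad \tau_0:=1,\qquad \tau_j:=(j^{-a}+L^{-1})^{1/2}.$$

**ASSUMPTION (A.1).** *For fixed $d>1$, $\rho>0$ and $0<\sigma_0<\sigma_1$, the parameter $\theta=(\beta,\Gamma,\sigma)$ ranges over the set $\Theta$ given by $\|\beta\|^2\le\rho$, $\sigma\in[\sigma_0,\sigma_1]$, $\Gamma\succeq0$ and*
$$d^{-1}\|\Lambda f\|\le\|\Gamma f\|\le d\,\|\Lambda f\|\qquad\text{for all }f\in L^2[0,1].\tag{3}$$

Condition (3) is the polynomial link condition of Bereswill and Johannes [2011]. The $\psi_j$ need not be eigenfunctions of $\Gamma$. By operator monotonicity of the square root, (3) implies $d^{-1}\Lambda\preceq\Gamma\preceq d\Lambda$. Brownian motion satisfies it with $a=2$ and its sine basis.

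Fix $\nu>4$ and a constant $M$, large enough in terms of $a,d,\rho,\sigma_1,\nu$. We denote by $\mathcal Q(\theta)$ the set of all laws of one record (1a)–(1b) which satisfy the next assumption.

**ASSUMPTION (A.2).** *The measurable process $X$ is centered with covariance operator $\Gamma$. The error $\varepsilon$ is centered, has variance one and is uncorrelated with $X$. Given $(X,\varepsilon)$, the pairs $(U_\ell,\eta_\ell)$ are iid., $U_\ell$ is uniform on $[0,1]$, and $\mathbb E[\eta_\ell\mid X,\varepsilon,U_\ell]=0$. Moreover:*

*(i) $\mathbb E|Y|^\nu\le M$ and $\mathbb E[|V_\ell|^\nu\mid U_\ell]\le M$.*

*(ii) The variables $x_j:=\langle X,\psi_j\rangle/\tau_j$ satisfy $\mathbb E|x_j|^\nu\le M$, and $\operatorname{Var}(\sum_{j,k\ge1}F_{jk}x_jx_k)\le M\|F\|_2^2$ for all finitely supported symmetric $F$.*

For bounded $L$, (ii) follows from (i) with a larger constant. For arbitrary $L$, it holds for instance if the standardized principal component scores are independent with uniformly bounded $\nu$-th moments.

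**ASSUMPTION (A.3).** *The sequence $L=L_n\ge2$ satisfies $(nL^2)^{2/(2a-1)}=O(n^\kappa)$ for some $\kappa<1-4/\nu$.*

For bounded $L$ this means $a>3/2$ and $\nu>4(2a-1)/(2a-3)$. In general it allows $L=O(n^b)$ for any $b<(2a-3)/4$, provided $\nu$ is large enough. For $a\ge3$, this range extends beyond the critical panel size $n^{a/(a+2p+1)}$ found by Bereswill and Johannes [2011] for slopes of smoothness $p>0$.

Let $P_\theta$ be the law of one record $(Y,Z_1,\dots,Z_L)$ of the Gaussian panel, with fixed known $\varsigma>0$. Put $g:=\Gamma\beta$. The indirect regression model $G_{\theta,n}$ is the law of
$$\begin{aligned}
\hat s&=\sigma^2+\langle\beta,\Gamma\beta\rangle+n^{-1/2}\zeta_{00},\\
\hat g_j&=\langle g,\psi_j\rangle+n^{-1/2}\tau_j\zeta_{0j},&&j\ge1,\\
\hat\Gamma_{jk}&=\langle\Gamma\psi_j,\psi_k\rangle+n^{-1/2}\tau_j\tau_k\zeta_{jk},&&1\le j\le k,
\end{aligned}\tag{4}$$
with independent standard normal $\zeta_{jk}$. The noise does not depend on $\theta$. For bounded $L$ the $\tau_j$ are of order one, so that, up to constants, $\Gamma\beta$ and $\Gamma$ are observed in white noise.

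For two sequences of families of laws with a common index set, we write $A_n\rightsquigarrow B_n$ if there are Markov kernels $\mathsf K_n$, not depending on the index, such that $\mathrm{TV}(\mathsf K_nA_n,B_n)\to0$ uniformly in the index. This relation is transitive. When the sample size is multiplied by a constant, $L=L_n$ stays unchanged. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed quantities above.

## 3. The effect of sparse and non-Gaussian observations of the regressor

The first theorem transfers impossibility results from the Gaussian models to the sparse model.

**THEOREM 1 (Lower bound).** *Under Assumptions A.1–A.3 there are $C<\infty$ and laws $Q_\theta\in\mathcal Q(\theta)$ such that, uniformly in $\theta\in\Theta$,*
$$P_\theta^{\otimes\lceil Cn\rceil}\rightsquigarrow Q_\theta^{\otimes n}\qquad\text{and}\qquad G_{\theta,Cn}\rightsquigarrow Q_\theta^{\otimes n}.$$

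Under $Q_\theta$ the regressor and the errors are Gaussian. The variance of $\eta_\ell$ depends on $U_\ell$ and $\Gamma$, and is chosen to hide the high frequencies of $\Gamma$ from the squares $V_\ell^2$. We do not claim the theorem for the subclass with homoscedastic errors.

The second theorem transfers procedures and applies to every admissible law.

**THEOREM 2 (Upper bound).** *Under Assumptions A.1–A.3 there is $c>0$ such that, uniformly in $\theta\in\Theta$ and $Q\in\mathcal Q(\theta)$,*
$$Q^{\otimes n}\rightsquigarrow P_\theta^{\otimes\lfloor cn\rfloor}\qquad\text{and}\qquad Q^{\otimes n}\rightsquigarrow G_{\theta,cn}.$$
*The kernels depend neither on $\theta$ nor on $Q$.*

Consider any subset $\Theta_n\subset\Theta$, any decision space and any loss $w_n(\theta,\cdot)$ with values in $[0,1]$. Let $\mathcal R_S(n)$ be the minimax risk of randomized procedures in the sparse model, the maximum being over $\theta\in\Theta_n$ and $Q\in\mathcal Q(\theta)$. Let $\mathcal R(n)$ be the minimax risk over $\Theta_n$ in either Gaussian model. Composing procedures with the kernels gives the following.

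**COROLLARY.** *Under Assumptions A.1–A.3,*
$$\mathcal R(\lceil Cn\rceil)-o(1)\le\mathcal R_S(n)\le\mathcal R(\lfloor cn\rfloor)+o(1),$$
*where $c$, $C$ and the $o(1)$ terms are the same for all subsets, decision spaces and losses.*

The theorems compare risks at each $\theta$. They therefore also transfer rates in probability, level and power of tests, coverage of confidence sets, and adaptivity within $\Theta$. A constant factor in $n$ is the natural accuracy, since A.2 fixes the noise level only up to a constant.

For fixed $L$ the restriction on $a$ cannot be relaxed.

**THEOREM 3 (Critical smoothness).** *Let $\{\psi_j\}$ be the trigonometric basis, let $L\ge2$ be fixed, and let $1<a\le3/2$ in A.1. Then both conclusions of Theorem 2 fail for every $c>0$, even for Gaussian regressors and independent standard normal errors.*

We do not know whether the growth condition on $L$ in A.3 is optimal.

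**Example of rates.** We test $\beta=0$ against slopes with $\sum_jj^{2p}\beta_j^2\le\rho$ and $\|\beta\|\ge Ar_n$, where $p>0$ and $\beta_j=\langle\beta,\psi_j\rangle$. Both $\Gamma$ and $\sigma$ are unknown. For completely observed curves, see Hilgert et al. [2013]. Under A.1–A.3, the minimax separation rate in the sparse model is
$$r_n^2\asymp\max\big(n^{-4p/(4p+2a+1)},\ (nL)^{-4p/(4p+4a+1)}\big).\tag{5}$$
That is, the minimax sum of error probabilities is asymptotically near $0$ for large $A$ and near $1$ for small $A$.

By Theorems 1 and 2 it suffices to prove this in (4), where standard arguments apply (cf. Ingster and Suslina [2003]). Write $r_n=k^{-p}$ with an integer $k$, so that $n\min(k^{-a},Lk^{-2a})r_n^2\asymp\sqrt k$.

For $A^2\ge2\rho$, every alternative satisfies $q:=\langle\beta,\Lambda\beta\rangle\ge k^{-a}\|\beta\|^2/2$. By (3), $\|\Lambda^{-1}g\|\le d\|\beta\|$. With $k'=\lceil(4d^2)^{1/a}k\rceil$ this gives $\sum_{j>k'}\beta_jg_j\le q/(2d)$. Since $\langle\beta,g\rangle\ge q/d$,
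$$\frac{q}{2d}\le\sum_{j\le k'}\beta_jg_j\le\Big(q+\frac{\|\beta\|^2}L\Big)^{1/2}\Big(\sum_{j\le k'}\frac{g_j^2}{\tau_j^2}\Big)^{1/2}.$$
Hence the chi-square statistic $n\sum_{j\le k'}\hat g_j^2/\tau_j^2$ has noncentrality $\gtrsim A^2\sqrt k$, which proves the upper bound.

For the lower bound, take $\Gamma=\Lambda$ and $\beta=Ar_nk^{-1/2}\sum_{k<j\le2k}\pm\psi_j$ with random signs, and set $\sigma^2=\sigma_1^2-\langle\beta,\Lambda\beta\rangle$. The likelihood ratio against $(0,\Lambda,\sigma_1)$ has second moment $\prod_j\cosh(ng_j^2/\tau_j^2)\le\exp(CA^4)$. This proves (5).

The two terms of (5) balance at $L\asymp n^{2a/(4p+2a+1)}$. Whenever A.3 covers this value, optimal detection needs more measurements per curve than optimal estimation.

## 4. Proofs

Throughout, $n$ is large, and "with high probability" means with probability tending to one uniformly. We use three standard facts.

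**(F1)** $\mathrm{TV}(N(0,A),N(0,B))\le\frac32\|A^{-1/2}(B-A)A^{-1/2}\|_2$ (Devroye et al. [2018]), and $\mathrm{TV}(N(\mu,I),N(\mu',I))\le|\mu-\mu'|$. Both extend to Gaussian sequences by taking limits.

**(F2)** Let $A_i\succeq0$ be independent $D\times D$ matrices with $\|A_i\|\le B$ and $\|\sum_i\mathbb EA_i\|\le s$. For $0<t\le1$, the matrix Bernstein inequality (Tropp [2012]) gives
$$\mathbb P\Big(\Big\|\sum_i(A_i-\mathbb EA_i)\Big\|>ts\Big)\le2De^{-t^2s/(3B)}.$$

**(F3)** A centered Gaussian vector $\zeta$ satisfies $\mathbb P(|\zeta|^2>t\,\mathbb E|\zeta|^2)\le2e^{-t/4}$.

### 4.1. From an arbitrary sample to a Gaussian shift

**LEMMA 1.** *For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. Let $D\le n^{1-2\delta}$, and let $w_1,\dots,w_n$ be iid. in $\mathbb R^D$ with mean $\vartheta$,*
$$\operatorname{Cov}(w_1)\preceq I\qquad\text{and}\qquad \mathbb P(|w_1-\vartheta|>n^{1/2-\delta})\le n^{-1-\delta}.$$
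*Then $\operatorname{Law}(w_1,\dots,w_n)\rightsquigarrow N(\vartheta,(cn)^{-1}I)$, uniformly over all such laws.*

The proof borrows two ideas from Monte Carlo methods. Piecewise deterministic samplers keep their invariant law when gradients are replaced by unbiased estimates (Bierkens et al. [2019, 2020]). Hamiltonian dynamics can contract under synchronous coupling (cf. Bou-Rabee et al. [2020]). We replace the reflections of those samplers by a monotone transport. This gives contraction by a power of $n$ in constant time.

*Proof.* Let $b$ solve $b''+b'/2+b=0$ with $b(0)=1$ and $b'(0)=0$. This oscillator is underdamped, so $b$ has a first positive zero $t_*$. Put
$$R:=\lceil2/\delta\rceil,\qquad N:=\frac{n}{4Rt_*},\qquad \epsilon_n:=n^{-\delta/2}.$$

*Step 1: normalization.* Condition each $w_i$ on $|w_i-\vartheta|\le n^{1/2-\delta}$. This changes the law of the sample by at most $n^{-\delta}$. By the Cauchy–Schwarz inequality it changes the mean by $o(n^{-1/2})$. In view of (F1), we may thus assume $|w_i-\vartheta|\le2n^{1/2-\delta}$ and $\operatorname{Cov}(w_i)\preceq2I$.

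Split the sample into thirds. The mean $\bar w$ of the first third satisfies $|\bar w-\vartheta|\le1$ with high probability. Given such a $\bar w$, the second moment matrix $S$ of a fresh $w_i-\bar w$ satisfies $S\preceq3I$. Let $\hat S$ be its empirical version from the second third. By (F2), $\|\hat S-S\|\le\epsilon_n$ with high probability.

From now on we condition on the first two thirds and assume these events. For $i$ in the last third, put
$$\alpha_i:=\frac{w_i-\bar w+(4I-\hat S)^{1/2}\xi_i}{2\sqrt N},$$
where the $\xi_i$ are independent and uniform on $\{\pm1\}^D$. The $\alpha_i$ are iid. and satisfy
$$|\alpha_i|\log n\le\epsilon_n,\qquad \|N\,\mathbb E\alpha_i\alpha_i^T-I\|\le\epsilon_n,\qquad \mu:=N\,\mathbb E\alpha_i=\tfrac12\sqrt N(\vartheta-\bar w).\tag{6}$$
In particular $|\mu|^2\lesssim n$. It remains to generate $N(\mu,2I)$ from the $\alpha_i$, because a known affine map then gives $N(\vartheta,8I/N)$.

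*Step 2: a map whose effect on the Gaussian density is linear in $\alpha$.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $0<s\log n\le\epsilon_n$. For $|u|\le\log n$, define $y=t_s(u)\in(u,u+2s)$ by
$$\Phi(y)-s\varphi(y)=\Phi(u).\tag{7}$$
On this interval the left side has derivative $(1+sy)\varphi(y)>0$, and $\varphi$ is constant up to a factor $1+O(\epsilon_n)$. So the solution exists, is unique, and satisfies $y-u=s(1+O(\epsilon_n))$. By (7),
$$\varphi(u)-\varphi(y)=\int_u^yz\varphi(z)\,dz=sy\varphi(y)-\int_u^y(y-z)\varphi(z)\,dz.$$
Therefore
$$t_s'(u)=\frac{\varphi(u)}{(1+sy)\varphi(y)}=1-\frac{\int_u^y(y-z)\varphi(z)\,dz}{(1+sy)\varphi(y)}=1-\frac{s^2}2\big(1+O(\epsilon_n)\big).$$
Extend $t_s$ continuously to $\mathbb R$ with slope $1-s^2/2$. On $[1-\log n,\log n]$, the image of $N(0,1)$ under $t_s$ has density exactly $(1+sy)\varphi(y)$.

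For $\alpha\ne0$, let $\mathcal T_\alpha$ apply $t_{|\alpha|}$ to the coordinate along $\alpha/|\alpha|$ and fix the orthogonal complement. Let $\mathcal T_0$ be the identity. With $\varphi_D$ the density of $N(0,I)$, we have shown that
$$\big\|(\mathcal T_\alpha)_\#\varphi_D-(1+\langle\alpha,\cdot\rangle)\varphi_D\big\|_{L^1}\le n^{-2}.\tag{8}$$
Moreover, for all $v,v'$,
$$\mathcal T_\alpha v-\mathcal T_\alpha v'=v-v'-\tfrac12(1+\omega)\,\alpha\langle\alpha,v-v'\rangle,\tag{9}$$
with a scalar $\omega=\omega(\alpha,v,v')=O(\epsilon_n)$.

*Step 3: invariance.* Consider the Markov process $(z_t,v_t)$ in $\mathbb R^{2D}$ which follows the rotation $\dot z=v$, $\dot v=-z$ between the points of a Poisson process of rate $N$. At each Poisson point, $v$ is replaced by $\mathcal T_{\alpha_i}v$ with a fresh $\alpha_i$. Let $\mathsf P_t$, $\mathsf R_t$ and $\mathsf J$ denote the action on densities of the process, of the rotation and of one jump.

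Let $\pi$ be the density of $N(\mu,I)\otimes N(0,I)$. Then $\mathsf R_h\pi$ is the density of $N(\mu\cos h,I)\otimes N(-\mu\sin h,I)$. For fixed $n$ and $h\downarrow0$, it follows that in $L^1$
$$\mathsf R_h\pi=\pi-h\langle\mu,v\rangle\pi+o(h).$$
Averaging (8) over $\alpha$ gives
$$\|N(\mathsf J\pi-\pi)-\langle\mu,v\rangle\pi\|_{L^1}\le Nn^{-2}.$$
Only the mean of $\alpha$ enters the leading term. Conditioning on the number of jumps, and using strong continuity of $\mathsf R_h$ in $L^1$, we get $\mathsf P_h\pi=\mathsf R_h\pi+hN(\mathsf J\pi-\pi)+o(h)$. The terms $\langle\mu,v\rangle\pi$ cancel, so $\|\mathsf P_h\pi-\pi\|_{L^1}\le hNn^{-2}+o(h)$. Since $\mathsf P_t$ is a semigroup of $L^1$ contractions,
$$\|\mathsf P_{t_*}\pi-\pi\|_{L^1}\le t_*Nn^{-2}\le1/n.\tag{10}$$

*Step 4: contraction.* Run two copies with the same Poisson points, the same $\alpha_i$ and the same initial velocity. Let $\Delta_t=(\Delta z_t,\Delta v_t)$ be their difference. Rotations preserve $|\Delta_t|$, and by (9) jumps do not increase it. So $|\Delta_t|\le|\Delta z_0|$.

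By (9), the jumps of $\Delta v$ have compensator with rate
$$-\tfrac N2\,\mathbb E_\alpha\big[(1+\omega)\alpha\langle\alpha,\Delta v\rangle\big]=-\tfrac12\Delta v+O(\epsilon_n|\Delta v|).$$
Here we used (6) and the bound $N\,\mathbb E|\langle\alpha,f\rangle\langle\alpha,\Delta v\rangle|\le2|f||\Delta v|$. The compensated jumps form a martingale $\mathcal M_t$, whose predictable quadratic variation has rate at most
$$N\,\mathbb E_\alpha\big[|\alpha|^2\langle\alpha,\Delta v\rangle^2\big]\le2\epsilon_n^2|\Delta z_0|^2.$$
Thus $\Delta v_0=0$ and
$$d\Delta z=\Delta v\,dt,\qquad d\Delta v=\big(-\Delta z-\tfrac12\Delta v+O(\epsilon_n|\Delta z_0|)\big)dt+d\mathcal M_t.$$
Variation of constants gives $\mathbb E|\Delta z_{t_*}-b(t_*)\Delta z_0|^2\lesssim\epsilon_n^2|\Delta z_0|^2$, with a constant independent of $D$. As $b(t_*)=0$,
$$\mathbb E|\Delta z_{t_*}|^2\le C\epsilon_n^2|\Delta z_0|^2.\tag{11}$$

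*Step 5: the kernel.* Start at $z=0$ and perform $R$ rounds. In each round, draw a fresh $v\sim N(0,I)$ and run the process for time $t_*$. The number of vectors $\alpha_i$ used is Poisson with mean $n/4$, so the last third of the sample suffices with high probability.

Couple this chain with a copy $z'$ started independently from $N(\mu,I)$. By (10), the final law of $z'$ is within $R/n$ of $N(\mu,I)$. By (11), the final positions satisfy
$$\mathbb E|z-z'|^2\le(C\epsilon_n^2)^R(|\mu|^2+D)\lesssim1/n.$$
Add an independent $N(0,I)$ vector to $z$. By (F1), the result is within $O(n^{-1/2})$ of $N(\mu,2I)$. ∎

### 4.2. From a Gaussian shift to a covariance model

Let $U$ be a random design with known law. Let $\vartheta\mapsto\Sigma_U(\vartheta)$ be a known affine map from $\mathbb R^D$ to symmetric matrices, with linear part $\dot\Sigma_U$. When $\Sigma_U(\vartheta)$ is positive definite, put
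$$K_U[f]:=\Sigma_U(\vartheta)^{-1/2}\,\dot\Sigma_U[f]\,\Sigma_U(\vartheta)^{-1/2}.$$
Let $f_1,\dots,f_D$ be the standard basis of $\mathbb R^D$.

**LEMMA 2.** *Let $\delta\in(0,1)$, $B\ge1$ and $D\le n$. Consider all $\vartheta$ for which $\Sigma_U(\vartheta)$ is almost surely positive definite and*
$$\mathbb E\|K_U[f]\|_2^2\le B|f|^2\ \text{ for all }f,\qquad \sum_{j=1}^D\|K_U[f_j]\|_2^2\le n^{1-\delta}\ \text{ a.s.}\tag{12}$$
*Let $y\mid U\sim N(0,\Sigma_U(\vartheta))$. There is $C=C(\delta,B)$ such that, uniformly in these $\vartheta$,*
$$N(\vartheta,(Cn)^{-1}I)\rightsquigarrow\operatorname{Law}(U,y)^{\otimes n}.$$

*Proof. Step 1: queries.* Suppose we hold an observation with law $N(\vartheta,P^{-1})$, and $P-A^TA$ is positive definite. Independent observations with laws $N(A\vartheta,I)$ and $N(\vartheta,(P-A^TA)^{-1})$ have a sufficient statistic with law $N(\vartheta,P^{-1})$. We can therefore generate both without knowing $\vartheta$.

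By induction, we can answer adaptively chosen queries $A$ by $A\vartheta$ plus fresh standard Gaussian noise, as long as the accumulated cost $\sum A^TA$ stays below $Cn\,I$. It suffices to describe a procedure based on such queries and to show that it respects this budget with high probability.

*Step 2: localization.* As in Nussbaum [1996], we start with a preliminary estimate. A first query gives $\hat\vartheta\sim N(\vartheta,I/n)$. Draw $U_1,\dots,U_n$, and write $\Sigma_i=\Sigma_{U_i}(\vartheta)$, $\hat\Sigma_i=\Sigma_{U_i}(\hat\vartheta)$ and $K_i=K_{U_i}$. By (12), (F2) and (F3), with high probability
$$\sum_i\|K_i[f]\|_2^2\le2Bn|f|^2\ \text{ for all }f,\qquad \max_i\|K_i[\hat\vartheta-\vartheta]\|_2\le n^{-\delta/2}\log n.$$
Condition on such an outcome. Then $\hat\Sigma_i\succeq\Sigma_i/2$, and the known linear maps
$$\hat K_i[f]:=2\hat\Sigma_i^{-1/2}\dot\Sigma_{U_i}[f]\hat\Sigma_i^{-1/2}$$
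satisfy $\|\hat K_i[f]\|_2\le4\|K_i[f]\|_2$. With $H_i:=\hat K_i[\vartheta-\hat\vartheta]$,
$$\hat\Sigma_i^{-1/2}\Sigma_i\hat\Sigma_i^{-1/2}=I+H_i/2,\qquad \|H_i\|_2\le4n^{-\delta/2}\log n.$$

*Step 3: a filtered autoregression.* Let $r=\lceil1/\delta\rceil$. For each $i$, draw $z_{i,0}\sim N(0,I)$ and generate
$$z_{i,t+1}=H_iz_{i,t}+\zeta_{i,t+1},\qquad 0\le t\le r+2,$$
with standard Gaussian innovations. Each step is a query, because $H_iz_{i,t}$ is a known affine function of $\vartheta$. Put
$$\xi_i:=\tfrac12(z_{i,r}+z_{i,r+1}-z_{i,r+2}-z_{i,r+3}).$$

Write $H=H_i$. A stationary version of the autoregression has autocovariances $H^{|t|}(I-H^2)^{-1}$. For that version, $\xi_i$ would have covariance
$$\big(I+\tfrac12H-H^2-\tfrac12H^3\big)(I-H^2)^{-1}=I+\tfrac12H.$$
The stationary version arises by adding to $z_{i,0}$ an independent Gaussian vector with covariance $H^2(I-H^2)^{-1}$. The actual covariance of $\xi_i$ is therefore
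$$I+\tfrac12H-\tfrac14H^{2r+2}(I+H)^2(I-H^2).$$
By (F1), the joint law of the $\hat\Sigma_i^{1/2}\xi_i$ is within $O(\sum_i\|H_i\|_2^{2r+2})=o(1)$ of $\bigotimes_iN(0,\Sigma_i)$.

*Step 4: the budget.* Query $(i,t)$ has cost $J_{i,t}$ given by $f^TJ_{i,t}f=|\hat K_i[f]z_{i,t}|^2$. For fixed $t$, the $z_{i,t}$ are independent centered Gaussian vectors with covariance at most $2I$. Hence
$$\sum_i\mathbb EJ_{i,t}\preceq64Bn\,I,\qquad \mathbb E\operatorname{tr}J_{i,t}\le32n^{1-\delta}.$$
By (F3), all these traces are at most $32n^{1-\delta}\log^2n$ with high probability. Applying (F2) to the matrices truncated at this level gives $\sum_iJ_{i,t}\preceq128Bn\,I$ with high probability. So $C=2+128B(r+3)$ suffices. ∎

### 4.3. Proof of Theorems 1 and 2

Choose $\kappa<\kappa'<1-4/\nu$ and put $m:=\lceil n^{\kappa'/2}\rceil$. Let $x:=(Y,x_1,x_2,\dots)$, indexed from $0$, and let $\mathbf C:=\mathbb E\,xx^T$. Model (4) observes the upper triangle of $\mathbf C$ in white noise of level $n^{-1/2}$.

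Let $\mathbf C_m$ retain the entries with indices at most $m$ and set the others to zero. This amounts to projecting $X$ onto $\psi_1,\dots,\psi_m$ while keeping $Y$. By (3) and $\tau_j^{-2}\le L$,
$$n\|\mathbf C-\mathbf C_m\|_2^2\lesssim nL^2\sum_{j>m}\|\Gamma\psi_j\|^2\lesssim nL^2m^{1-2a}\to0.\tag{13}$$
We identify symmetric $(m+1)\times(m+1)$ matrices with their upper triangles in $\mathbb R^D$, where $D\asymp m^2$. This changes norms by a factor of at most $\sqrt2$. By (13) and (F1), for $n'\asymp n$ the laws $G_{\theta,n'}$ and $N(\mathbf C_m,I/n')$ reduce to each other.

We also need the bound
$$\operatorname{Var}(f_0Y+\langle f,X\rangle)=\sigma^2f_0^2+\|\Gamma^{1/2}(f_0\beta+f)\|^2\gtrsim f_0^2+\langle f,\Lambda f\rangle,\tag{14}$$
which holds because $\sigma\ge\sigma_0$ and $\|\Gamma^{1/2}\beta\|^2\le d\rho$.

Put $T:=\operatorname{diag}(\tau_j)_{j\ge0}$, $e(t):=(0,\psi_1(t),\psi_2(t),\dots)^T$ and $e_0:=(1,0,\dots)^T$. We prove three reductions, each losing a constant factor in the sample size.

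**(a) From the sparse model, and from the panel, to indirect regression.** In this part all vectors are cut off at index $m$. Define
$$u_\ell:=Ye_0+V_\ell T^{-1}e(U_\ell),\qquad W:=\frac1{L(L-1)}\sum_{\ell\ne\ell'}u_\ell u_{\ell'}^T.$$
Up to scaling and the entry $Y^2$, this is the moment statistic of Bereswill and Johannes [2011]. Given $(X,\varepsilon)$, the vectors $r_\ell:=u_\ell-x$ are iid. and centered. Hence $\mathbb EW=\mathbf C_m$, and for symmetric $F$,
$$\operatorname{Var}(\operatorname{tr}FW)=\operatorname{Var}(x^TFx)+\frac4L\,\mathbb E(x^TFr_1)^2+\frac2{L(L-1)}\,\mathbb E(r_1^TFr_2)^2.$$

Assumption A.2, applied to matrices of rank one, and $\Gamma\preceq d\Lambda$ give $\mathbb E(f^Tx)^4\lesssim|f|^4$. Together with A.2(ii), this bounds the first term by a multiple of $\|F\|_2^2$.

In the other two terms, undoing the conditional centering can only increase the second moments. The Cauchy–Schwarz inequality, applied conditionally on the times, then gives
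$$\mathbb E(x^TFr_1)^2\lesssim\int|FT^{-1}e(t)|^2dt\le L\|F\|_2^2,$$
$$\mathbb E(r_1^TFr_2)^2\lesssim\iint\big(e(s)^TT^{-1}FT^{-1}e(t)\big)^2ds\,dt\le L^2\|F\|_2^2.$$
Thus $\operatorname{Cov}(W)\preceq CI$.

Each coordinate of $u_\ell$ has $L^\nu$ norm $O(\sqrt L)$. By the conditional Marcinkiewicz–Zygmund inequality, each coordinate of the average $\bar u$ has $L^\nu$ norm $O(1)$. Since
$$W=\frac L{L-1}\bar u\bar u^T-\frac1{L(L-1)}\sum_\ell u_\ell u_\ell^T,$$
the entries of $W$ are bounded in $L^{\nu/2}$. Minkowski's and Markov's inequalities give
$$\mathbb P(\|W-\mathbf C_m\|_2>n^{1/2-\delta})\lesssim n^{-(1-2\delta-\kappa')\nu/4}.$$
Since $(1-\kappa')\nu/4>1$, this is at most $n^{-1-\delta}$ for small $\delta$. Lemma 1 applies to a constant multiple of $W$ and yields $Q^{\otimes n}\rightsquigarrow G_{\theta,cn}$.

For the panel, take $u_\ell:=(Y,\langle Z_\ell,\psi_1\rangle/\tau_1,\dots)$. Then $r_\ell$ is Gaussian, independent of $x$, with covariance at most $\varsigma^2LI$. The same bounds hold, so $P_\theta^{\otimes n}\rightsquigarrow G_{\theta,cn}$.

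**(b) From indirect regression to the panel.** The pair $(Y,\bar Z)$, with $\bar Z$ the panel average, is sufficient. Its rescaled coefficients have covariance
$$\mathbf C+\operatorname{diag}\big(0,\ \varsigma^2/(L\tau_1^2),\ \varsigma^2/(L\tau_2^2),\dots\big),$$
which is at least $cI$ by (14). By (13) and (F1) we may replace $\mathbf C$ by $\mathbf C_m$. The coordinates beyond $m$ are then pure noise. For the others, (12) holds with a trivial design, since $\|K[F]\|_2\lesssim\|F\|_2$ and $D\lesssim n^{\kappa'}$. Lemma 2 gives $G_{\theta,Cn}\rightsquigarrow P_\theta^{\otimes n}$.

**(c) From indirect regression to a least favorable sparse law.** Let $\Pi$ project onto the indices $0,\dots,2L+1$, and put $F^+:=(I-\Pi)F(I-\Pi)$. Let $s_0:=1+2d\sum_jj^{-a}$. Under $Q_\theta$, let $X$ and $\varepsilon$ be independent and Gaussian. Given $U_\ell=t$, let $\eta_\ell$ be an independent centered Gaussian variable with variance
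$$s_0-e(t)^TT\mathbf C^+Te(t)\in[1,s_0].$$
The series converges uniformly and lies in the stated range because $0\preceq\Gamma\preceq d\Lambda$. Gaussian moment bounds show that $Q_\theta\in\mathcal Q(\theta)$ for $M$ large enough.

Let $\Psi$ have rows $e_0^T,e(U_1)^T,\dots,e(U_L)^T$. Given the times, $(Y,V_1,\dots,V_L)$ is centered Gaussian with covariance $\Sigma_U(\mathbf C)$, where
$$\Sigma_U(F)=s_0\operatorname{diag}(0,1,\dots,1)+\dot\Sigma_U[F],\qquad \dot\Sigma_U[F]=\Psi TFT\Psi^T-\operatorname{diag}(\Psi TF^+T\Psi^T).$$
Let $\Sigma$ be $\Sigma_U(\mathbf C)$ or $\Sigma_U(\mathbf C_m)$. In the second case, cut off all vectors at index $m$. We claim that, for finitely supported symmetric $F$,
$$\mathbb E\|\Sigma^{-1/2}\dot\Sigma_U[F]\Sigma^{-1/2}\|_2^2\lesssim\|F\|_2^2.\tag{15}$$

Put $\Lambda_0:=\operatorname{diag}(0,1^{-a},2^{-a},\dots)$. By (14), $\Sigma\succeq c(I+\Psi\Lambda_0\Psi^T)$. Write $T=\Lambda_0^{1/2}+T'$, where $T'_{00}=1$ and $0\le T'_{jj}\le L^{-1/2}$ for $j\ge1$. It follows that $O:=\Sigma^{-1/2}\Psi T$ satisfies, on finitely supported vectors,
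$$O^TO\preceq C(I+S),\qquad S:=\frac1L\sum_\ell h(U_\ell)h(U_\ell)^T,\qquad h:=\sqrt L\,T'e.\tag{16}$$
Here $\int hh^T\preceq I$ and $|h_j|\le\sqrt2$.

Decompose $F=F_1+F_1^T+F^+$ with $F_1:=\Pi F-\frac12\Pi F\Pi$. Then $F_1=\Pi F_1$ and $\|F_1\|_2\le\|F\|_2$. By (16) and independence of the times,
$$\mathbb E\|OF_1O^T\|_2^2\lesssim\mathbb E\operatorname{tr}\big[(I+S)F_1(I+S)F_1^T\big]\le4\|F_1\|_2^2+\frac1L\int(h^TF_1h)^2\lesssim\|F\|_2^2.$$
The last step uses $(h^TF_1h)^2\le|\Pi h|^2|F_1h|^2$ and $|\Pi h|^2\le2(2L+1)$.

The matrix $\dot\Sigma_U[F^+]$ has zero diagonal, by the choice of the error variance. Since $\tau_j^2\le2/L$ for $j>2L+1$,
$$\mathbb E\|\dot\Sigma_U[F^+]\|_2^2=L(L-1)\|TF^+T\|_2^2\le4\|F\|_2^2.$$
As $\Sigma\succeq cI$, this proves (15).

By Fatou's lemma, (15) with $\Sigma=\Sigma_U(\mathbf C)$ extends to $F=\mathbf C-\mathbf C_m$. By (13) and (F1), applied conditionally on all times, we may therefore replace $\mathbf C$ by $\mathbf C_m$ in $Q_\theta^{\otimes n}$.

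For the truncated model, (15) is the first condition in (12). By (16), the sum in the second condition is at most a constant times
$$(\operatorname{tr}O^TO)^2+\sum_\ell|(I-\Pi)Te(U_\ell)|^4\lesssim m^2\lesssim n^{\kappa'}.$$
Lemma 2 gives $G_{\theta,Cn}\rightsquigarrow Q_\theta^{\otimes n}$.

All three reductions remain valid when $n$ is replaced by a fixed multiple of itself. Theorem 1 follows from (a) for the panel and (c). Theorem 2 follows from (a) for the sparse model and (b). ∎

### 4.4. Proof of Theorem 3

We use a problem of guessing signs, in the spirit of Brown and Zhang [1998] and Ray and Schmidt-Hieber [2018]. Fix $c>0$ and a large $t\ge2L^2$, and put $k:=\lceil\sqrt{tn}\rceil$. Constants in this proof may depend on $c$ and $L$, but not on $t$.

*The parameters.* Take $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\|\phi\|=1$. Put $\phi_j(s):=\sqrt{2k}\,\phi(2ks-j+1)$ for $j\le2k$. For $\omega\in\{\pm1\}^{k\times k}$, let $\beta=0$, $\sigma=\sigma_0$ and
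$$\Gamma_\omega:=\Lambda+H_\omega,\qquad H_\omega:=c_0k^{-2}\sum_{i,j\le k}\omega_{ij}(\phi_i\otimes\phi_{k+j}+\phi_{k+j}\otimes\phi_i).$$
Give $\omega$ the uniform prior. With high probability $\|\omega\|\lesssim\sqrt k$.

On the span of the $\phi_j$ we have $\|f''\|\lesssim k^2\|f\|$, and hence $\|\Lambda^{-1}f\|\lesssim k^a\|f\|$ by Hölder's inequality. Thus, with high probability, $\|\Lambda^{-1}H_\omega\|\lesssim c_0k^{a-3/2}\le c_0$. For small $c_0$ this gives $\|H_\omega f\|\le(1-1/d)\|\Lambda f\|$, so $\Gamma_\omega$ is positive and satisfies (3).

The laws of the noisy observations are well defined for the remaining $\omega$ too. Including these values changes Bayes risks by $o(1)$. The task is to choose $\hat\omega\in\{\pm1\}^{k\times k}$ with $\sum_{i,j}\hat\omega_{ij}\omega_{ij}>0$.

*The Gaussian models.* From $G_{\theta,cn}$ we obtain the coefficients $\langle H_\omega\phi_i,\phi_{k+j}\rangle$ with Gaussian noise of known covariance $O(1/n)$.

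In the panel, the vector $\sqrt L\varsigma^{-1}(\langle\bar Z,\phi_j\rangle)_{j\le2k}$ has covariance
$$\Sigma_0+\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad A=L\varsigma^{-2}c_0k^{-2}\omega.$$
Here $\Sigma_0$ is known. Moreover $\|\Sigma_0-I\|\to0$, because $\Lambda$ is compact and unit vectors in the span of the $\phi_j$ tend weakly to zero. Also $n\|A\|_2^2=O(1)$ and $n\|A^TA\|_2^2\to0$.

After multiplication by $\Sigma_0^{-1/2}$, (F1) shows that the sample is within $o(1)$ of a sample of $(z,A^Tz+z')$, with $z,z'$ independent standard Gaussian vectors. As $k=o(n)$, least squares recovers $A$ with conditionally Gaussian noise, whose known covariance is $O(1/n)$ with high probability.

In both models, adding noise thus produces independent observations $N(c_1\sqrt n\,k^{-2}\omega_{ij},1)$. By the central limit theorem, their signs succeed with probability tending to $\Phi(c_2/\sqrt t)$, where $c_2>0$.

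*The sparse model.* Condition on the times. The law of the data depends only on the entries of $\omega$ in a set $S$ with $|S|\le nL^2\le k^2/2$. The kernel of $H_\omega$ is uniformly $O(1/k)$. Hence the Kullback–Leibler divergence from the law under $\Gamma=\Lambda$ is $O(n/k^2)=O(1/t)$.

Given the data, $\hat\omega$ and $\omega_S$, the probability of success is
$$\Upsilon:=\mathbb P\Big(\sum_S\hat\omega_{ij}\omega_{ij}+\xi>0\ \Big|\ \hat\omega,\omega_S\Big),$$
where $\xi$ is an independent sum of $k^2-|S|$ random signs. Changing one entry of $\omega_S$ changes $\Upsilon$ by $O(1/k)$.

Suppose the data were drawn under $\Gamma=\Lambda$, independently of $\omega$. Then, given $\hat\omega$, the variable $\Upsilon$ would have mean at most $1/2$. By the bounded differences inequality it would be sub-Gaussian with variance proxy $O(|S|/k^2)=O(1/t)$. The variational formula for the Kullback–Leibler divergence therefore bounds the actual probability of success by
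$$\frac12+\inf_{s>0}\Big(\frac{Cs}t+\frac C{st}\Big)=\frac12+\frac{2C}t.$$
For large $t$ this is strictly smaller than $\Phi(c_2/\sqrt t)$. Neither reduction can exist. ∎
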